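# Steering SGDM to Any Local Minimizer via Learning Rate Warmup: A Controllability-Based Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which local minimizers a learning-rate schedule can make stochastic gradient descent with momentum (SGDM) select. The Lyapunov analysis of Kondo and Iiduka requires the learning rate to grow by a factor smaller than $\beta^{-2}$ per step, where $\beta$ is the momentum coefficient. We show that the exponent $2$ marks a phase transition. At or below it, SGDM with small noise stays in the well where it starts. For any larger exponent, we prove three results for generic analytic nonconvex losses with weight decay, increasing batch sizes, and $\beta$ sufficiently close to one. First, a single monotone warmup takes any noncritical initial point to any prescribed local minimizer. Second, an explicit random sequence of warmups, which uses no feedback from the loss, finds a minimizer with sharpness below a given threshold, provided that one exists and the threshold exceeds the weight decay. Third, for each local minimizer, one schedule sends all but an arbitrarily small fraction of initializations to it. All three results hold with high probability and with arbitrarily small peak learning rates.

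## 1 Introduction

Deep neural networks are commonly trained by stochastic gradient descent (SGD) (Robbins & Monro, 1951) with heavy-ball momentum (Polyak, 1964). The normalized stochastic heavy-ball (NSHB) form of SGDM is

$$
m_t=\beta m_{t-1}+(1-\beta)\nabla f_{B_t}(\theta_t),\qquad \theta_{t+1}=\theta_t-\lambda_t m_t,\qquad m_{-1}=0. \tag{1}
$$

Here $\lambda_t>0$ is the learning rate and $B_t$ is a mini-batch of size $b_t$.

Both quantities are usually scheduled, for example by warmup (Goyal et al., 2017), warm restarts (Loshchilov & Hutter, 2017), or batch-size growth (Smith et al., 2018). Kondo & Iiduka (2026) bounded the gradient norm of (1) under such schedules, subject to

$$
\lambda_{t+1}\le c\lambda_t,\qquad 1\le c<\beta^{-2},\qquad \lambda_t<\frac{1-c\beta^2}{L(1-\beta)}. \tag{2}
$$

They present the restriction on $c$ as technical. Warmup performed best in their experiments, and they suggest that schedules act like simulated annealing and lead to flat minima. A gradient-norm bound cannot settle this, because it does not identify the limit.

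Earlier explanations of minimizer selection rely mainly on large steps or on noise. Wu et al. (2018) exclude minimizers that are linearly unstable, and Phunyaphibarn et al. (2023) study catapults caused by momentum and warmup to a large learning rate. Banman et al. (2022) show that covariate shift can destabilize SGDM by parametric resonance. These analyses do not show that a flat minimizer elsewhere in a general landscape is found. Noise-based analyses describe escape rates (Xie et al., 2021), long-run occupation (Wang et al., 2022; Azizian et al., 2024), or drift along a manifold of minimizers (Li et al., 2022). Their conclusions depend on the noise model. To our knowledge, no earlier result guarantees global selection of a prescribed minimizer, or of the flattest one, by the learning-rate schedule.

**The contributions of this paper are as follows.** Write the permitted growth factor as $c=\beta^{-\rho}$.

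- For every $\rho>2$, the shape of one monotone warmup can select any local minimizer (Theorem 1).
- For every $\rho>2$, explicit random warmup cycles select flat minimizers globally (Theorem 2).
- For every $\rho>2$, any minimizer can be selected without knowing the realized initial point (Theorem 3).
- All three statements fail for $\rho\le2$ (Proposition 2), so the exponent in (2) is exact.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for the open ball. For a critical point $x$ of $f$, let $\Sigma(x)$ be the spectrum of $\nabla^2f(x)$. The *sharpness* of $x$ is $\max\Sigma(x)$.

### 2.1 Empirical Risk Minimization

Let $f=\frac1n\sum_{i=1}^nf_i$ be a loss on $\mathbb R^d$. Mini-batches are sampled independently with replacement, so $b_t$ may exceed $n$.

**Assumption 1.**

(A1) $\nabla f$ is $L$-Lipschitz and $f^\star:=\inf f>-\infty$.

(A2) Conditionally on the past, $\xi_t:=\nabla f_{B_t}(\theta_t)-\nabla f(\theta_t)$ has mean zero and second moment at most $\sigma^2/b_t$.

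(A3) $f$ is real analytic, and $\nabla f(\theta)=\mu\theta+o(\|\theta\|)$ as $\|\theta\|\to\infty$, for some $\mu>0$.

Condition (A3) holds for an analytic Lipschitz loss plus weight decay $\frac\mu2\|\theta\|^2$. We allow $\sigma=0$.

**Assumption 2.**

(B1) The Hessian eigenvalues at all critical points, listed with multiplicity, are nonzero, pairwise distinct, and different from $\mu$.

(B2) At each critical point, the orthonormal Hessian eigenvectors $q_1,\dots,q_d$ satisfy $D^3f[q_i,q_i,q_j]\ne0$ for $i\neq j$.

**Proposition 1 (Genericity).** *If $f_0$ satisfies (A1) and (A3), then $f_0(\theta)+e^{-\|\theta\|^2}Q(\theta)$ satisfies Assumption 2 for Lebesgue-almost every polynomial $Q$ of degree at most $7$.*

The proof is in Appendix A.8. The perturbed loss still satisfies (A3), and (A1) with a different $L$.

Assumptions 1 and 2 are in force from now on. They imply that $f$ grows quadratically and has finitely many critical points. Let $\Sigma$ be the finite set consisting of $\mu$ and the elements of all the $\Sigma(x)$.

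Fix $r,\Delta>0$ so that the following hold for every local minimizer $x$:

- On $\overline B(x,2r)$, the only critical point is $x$, and $f\ge f(x)$.
- $f(\theta)>f(x)+\Delta$ whenever $r\le\|\theta-x\|\le2r$.

The *well* of $x$ is $U_x:=\{\theta\in B(x,r):f(\theta)<f(x)+\Delta\}$.

### 2.2 Mini-batch SHB and NSHB Optimizers

The unnormalized method (SHB) with learning rates $(1-\beta)\lambda_t$ has the same parameter iterates as (1), so our results cover both methods.

A *profile* is a right-continuous, piecewise $C^1$ function $u:[0,\infty)\to(0,\infty)$ that has finitely many pieces and is eventually constant. It is *$\rho$-admissible* if $e^{-\rho s}u(s)$ is nonincreasing. Fix any $K>0$. Running SGDM *with profile $u$* means using

$$
\lambda_t=(1-\beta)\,u\big(t\log(1/\beta)\big)
\quad\text{and deterministic batch sizes with}\quad
\sum_{t\ge0}\frac1{b_t}\le\frac{K}{1-\beta}. \tag{3}
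$$

For example, with a suitable $K$, the batch size may start at one and double every $O(1/(1-\beta))$ steps. A $\rho$-admissible profile gives $\lambda_{t+1}\le\beta^{-\rho}\lambda_t$ and $\max_t\lambda_t=O(1-\beta)$.

## 3 Convergence Analysis of Mini-batch SGDM

### 3.1 The Lyapunov Function and the Critical Growth Rate

The Lyapunov function of Kondo & Iiduka (2026) is

$$
\mathcal L_t=f(\theta_t)+A_{t-1}\|m_{t-1}\|^2,\qquad A_t=\frac{\lambda_t-L(1-\beta)\lambda_t^2}{2(1-\beta)},\qquad \mathcal L_0=f(\theta_0).
$$

As $\beta\to1$, SGDM with profile $u$ follows

$$
\dot\theta=-u(s)m,\qquad \dot m=\nabla f(\theta)-m,\qquad (\theta(0),m(0))=(\theta_0,0). \tag{4}
$$

The Lyapunov function becomes $\mathcal L=f(\theta)+\frac u2\|m\|^2$, and between jumps of $u$,

$$
\dot{\mathcal L}=\tfrac12(\dot u-2u)\|m\|^2. \tag{5}
$$

Thus growth at rate $2$ exactly cancels friction. Slower growth traps the iterates.

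**Proposition 2 (Trapping).** *Let $x$ be a local minimizer and $\theta_0\in U_x$.*

*(i) There is $\beta_1<1$, depending only on $f$, such that for $\beta\ge\beta_1$ and every schedule satisfying (2),*

$$
\mathbb P\big(\exists t:\theta_t\notin B(x,r)\big)\le\frac1\Delta\Big(f(\theta_0)-f(x)+\frac{(1-\beta)\sigma^2}2\sum_t\frac{\lambda_t}{b_t}\Big).
$$

*(ii) For every $2$-admissible profile, $\mathbb P(\theta_t\to x)\to1$ as $\beta\to1$.*

The proof is in Appendix A.1.

### 3.2 Increasing Batch-size and Warmup Learning-rate Scheduler

For the rest of the paper, fix $\rho>2$ and set $\kappa:=\min\{1/3,\,1-2/\rho\}$.

**Theorem 1 (One warmup reaches any minimizer).** *Let $\theta_0$ be any noncritical point and $x$ any local minimizer. There is a nondecreasing $\rho$-admissible profile for which*

$$
\lim_{\beta\to1}\mathbb P(\theta_t\to x)=1.
$$

The target may lie beyond arbitrarily high barriers, and it may have a larger loss than $\theta_0$.

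We build warmups as follows. A *cycle* consists of a *length* $\ell>0$ and a piecewise continuous *shape* $\zeta:[0,1]\to[-1,1]$. Its *control* is $e(\tau)=\kappa\zeta(\tau/\ell)/\tau$. Given $\tau_0\in(0,\ell)$, define a piece of profile by

$$
\frac{dw}{d\tau}=1+e(\tau)w,\qquad w(\tau_0)=\tau_0,\qquad ds=\frac{d\tau}{w},\qquad u=w^2\qquad(\tau_0\le\tau\le\ell). \tag{6}
$$

Lemma 3 shows that this piece is increasing and $\rho$-admissible. The *$\tau_0$-realization* of a finite list of cycles concatenates their pieces, skips any cycle with $\ell\le\tau_0$, and ends with the constant $\tau_0^2$.

**Proof Sketch of Theorem 1** (See Appendices A.2–A.4 for the full proof.) With $v=-wm$, system (4) becomes

$$
\frac{d\theta}{d\tau}=v,\qquad \frac{dv}{d\tau}=-\nabla f(\theta)+e(\tau)v,\qquad |e(\tau)|\le\frac\kappa\tau. \tag{7}
$$

The uncontrolled flow preserves a finite measure. The measure of the reachable set therefore has summable increments, while the control bound is not summable. This forces a weak limit of the reachable sets to be invariant in every direction that the control generates. Assumption 2 implies that these are all directions, so the reachable states are dense.

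### 3.3 Increasing Batch-size and Cyclic Warmup Learning-rate Scheduler

Now draw $\theta_0$ from an arbitrary absolutely continuous distribution $\nu$. Define

$$
J(z):=\sum_{k\ge0}\frac{(-z^2/4)^k}{k!\,\big(\frac{1-\kappa}2\big)_k},\qquad \Lambda(y):=\log J(\mathrm iy)-y,
$$

where $(a)_k$ is the rising factorial. By Lemma 7, $\Lambda$ has a unique positive zero $y_\kappa$.

**[Random Cyclic Warmup]** The inputs are a sharpness threshold $\bar h>0$ and positive integers $n_1,\dots,n_6$. All draws are independent.

1. Draw standard Cauchy variables $C_1,\dots,C_{n_2}$. The block $\Psi$ consists of $n_2$ cycles of shape $\zeta\equiv1$ and lengths $y_\kappa|C_j|/\sqrt{\bar h}$. The block $\Xi$ is the same with all lengths multiplied by $n_1$.
2. Draw cycles $\Phi_1,\dots,\Phi_{n_3}$ with standard exponential lengths. Each shape is constant on a geometric$(1/2)$ number of equal subintervals, with values uniform in $[-1,1]$.
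3. Concatenate $n_5$ blocks. Choose each uniformly from $\Psi$, $\Xi$, and the $n_3$ blocks consisting of $\Phi_i$ followed by $n_4$ copies of $\Psi$.
4. Use the $(1/n_6)$-realization of this list as the profile.

**Theorem 2 (Global selection of flat minimizers).** *Let $\bar h>\mu$. Suppose that some local minimizer has sharpness below $\bar h$ and none has sharpness exactly $\bar h$. For every $\delta>0$, SGDM with Random Cyclic Warmup satisfies*

$$
\mathbb P\big(\theta_t\text{ converges to a local minimizer of sharpness}<\bar h\big)\ge1-\delta,
$$

*provided that each of $n_1,\dots,n_6,1/(1-\beta)$ is sufficiently large given the preceding ones.*

**Remark 1.** If $\bar h>\mu$ lies between the two smallest sharpness values, the limit is the flattest local minimizer of $f$. The required sizes depend on the problem, as the cooling speed does in simulated annealing (Hajek, 1988). The rule that generates the schedule does not.

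**Theorem 3 (One schedule for most initializations).** *For every local minimizer $x$ and every $\delta>0$, there is a deterministic $\rho$-admissible profile such that, for $\theta_0\sim\nu$ and all $\beta$ sufficiently close to one,*

$$
\mathbb P(\theta_t\to x)\ge1-\delta.
$$

**Remark 2 (The threshold is exact).** If $\nu$ has full support, Proposition 2(ii) shows that every $2$-admissible profile gives each local minimizer $x'$ a limiting probability of at least $\nu(U_{x'})>0$. Hence no local minimizer can be excluded when $\rho\le2$.

**Proof Sketch of Theorems 2 and 3** (See Appendices A.5–A.7.) Near a critical point, a block multiplies each Hessian eigendirection by a scalar. For $\Psi$, the mean logarithm of its modulus changes sign exactly at curvature $\bar h$. Flat minimizers therefore attract, while all other critical points are unstable. The cycles $\Phi_i$ supply the global moves from Theorem 1, and a zero–one law gives capture. Theorem 3 replaces $\Psi$ by a block tuned to the spectrum of the target.

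## 4 Discussion

### 4.1 Technical Challenges

Systems with recurrent drift and full Lie rank are classically controllable (Lobry, 1974; Bonnard, 1981). Those results use a fixed control range, whereas the range in (7) shrinks to zero. Our measure argument handles this loss of control strength. Its use of the volume growth of reachable sets is inspired by Burago et al. (2018).

For $\zeta\equiv1$, equation (7) is the equation of Su et al. (2016) with a negative friction coefficient, and its Bessel solutions on quadratics parallel theirs. Altschuler & Parrilo (2024) earlier used potential theory to average logarithmic multipliers over random step sizes.

### 4.2 Escape from Sharp Minima via Warmup

Our peak learning rates tend to zero, so every local minimizer is stable at each individual rate used. Escape comes from the growth of the rate, through (5). Momentum is essential, since gradient descent with steps below $1/L$ never leaves its component of a sublevel set. Batch-size growth serves to secure the final convergence.

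Theorem 2 thus gives a rigorous form of the annealing picture, with the schedule supplying the energy. Theorem 3 shows that flatness is not an automatic consequence of warmup, because other warmups select the sharpest minimizer.

### 4.3 Limitations

The theorems are qualitative. They give no bound on the training time and no guarantee at a specified value such as $\beta=0.9$. Assumption 2 excludes the exact symmetries of many networks, although an arbitrarily small perturbation restores it. Some such condition is necessary: if $f$ and $\nu$ are even and $\sigma=0$, no schedule favors $x$ over $-x$.

## 5 Conclusion

The growth factor $\beta^{-2}$ separates two regimes of SGDM with high momentum. Below it, the Lyapunov function confines the iterates to their well. Above it, on generic losses, the learning-rate schedule can select any local minimizer, and explicit random warmups select flat ones. Quantitative bounds for structured losses remain open.

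## A Proof

### A.1 Proof of Proposition 2

We first rederive the inequality of Kondo & Iiduka (2026) in conditional form. The descent lemma and completion of the square give

$$
\mathcal L_{t+1}\le f(\theta_t)+\frac{\lambda_t}{2(1-\beta)}\|\beta m_{t-1}+(1-\beta)\xi_t\|^2-\frac{(1-\beta)\lambda_t}2\|\nabla f(\theta_t)\|^2.
$$

Under (2), $A_{t-1}\ge\frac{c\beta^2\lambda_{t-1}}{2(1-\beta)}\ge\frac{\beta^2\lambda_t}{2(1-\beta)}$. Conditioning on the past yields

$$
\mathbb E_t[\mathcal L_{t+1}]\le\mathcal L_t+\frac{(1-\beta)\lambda_t}2\Big(\frac{\sigma^2}{b_t}-\|\nabla f(\theta_t)\|^2\Big). \tag{8}
$$

**Part (i).** More generally, suppose that $\theta_{t_0}\in B(x,r)$ and that (2) holds from time $\max\{t_0-1,0\}$ on. Let $T$ be the first $t\ge t_0$ with $\mathcal L_t\ge f(x)+\Delta$. Since $\lambda_t<2/L$, for $t_0\le t<T-1$ we have

$$
\|\theta_{t+1}-\theta_t\|^2\le\frac{\lambda_t^2}{A_t}(\mathcal L_{t+1}-f^\star)\le\frac{4(1-\beta)}{L\beta^2}\big(f(x)+\Delta-f^\star\big).
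$$

This is below $r^2$ for $\beta$ near one. Also $f(\theta_{t+1})<f(x)+\Delta$, so by induction the iterates stay in $B(x,r)$ before time $T$. In particular, $\mathcal L_{t\wedge T}\ge f(x)$. Stopping (8) at $T$ and applying Markov's inequality gives

$$
\mathbb P_{t_0}(T<\infty)\le\frac1\Delta\Big(\mathcal L_{t_0}-f(x)+\frac{(1-\beta)\sigma^2}2\sum_{t\ge t_0}\frac{\lambda_t}{b_t}\Big). \tag{9}
$$

Taking $t_0=0$ proves (i). Part (ii) follows from the next two lemmas.

**Lemma 1.** *Suppose that $u$ is $2$-admissible on $[S,\infty)$, and that the solution of (4) has $\theta(S)\in B(x,r)$ and $\mathcal L(S)<f(x)+\Delta$. Then $(\theta,m)\to(x,0)$.*

*Proof.* By (5), and because $u$ only jumps downward, $\mathcal L$ is nonincreasing after $S$. Hence $\theta$ stays in $B(x,r)$. Once $u$ is constant, LaSalle's principle gives convergence to the only equilibrium there. ∎

**Lemma 2.** *If the solution of (4) converges to $(x,0)$ for a local minimizer $x$, then SGDM with the same profile satisfies $\mathbb P(\theta_t\to x)\to1$ as $\beta\to1$.*

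*Proof.* Fix $\delta>0$. Choose $S$ so that $u$ is constant on $[S-1,\infty)$, $\theta(S)\in B(x,r)$, and $\mathcal L(S)<f(x)+\delta\Delta$. Put $\varepsilon=\log(1/\beta)$ and $t_0=\lfloor S/\varepsilon\rfloor$.

The pair $(\theta_t,m_{t-1})$ follows the Euler scheme for (4) with step $\varepsilon$, up to two errors. One is $O(\varepsilon^2)(1+\|\theta_t\|+\|m_{t-1}\|)$ per step. The other is a martingale increment of norm $O(\varepsilon)\|\xi_t\|$. By Doob's inequality and (3), the supremum of this martingale has second moment $O(\varepsilon)$.

The vector field is globally Lipschitz in the state, and $u$ has finitely many jumps. Gronwall's inequality therefore gives $\theta_{t_0}\to\theta(S)$ and $\mathcal L_{t_0}\to\mathcal L(S)$ in probability.

From time $t_0-1$ on, the learning rate is a constant of order $1-\beta$, so (2) holds with $c=1$. By (9) and (3), the iterates then remain in $B(x,r)$ with probability at least $1-\delta-o(1)$. Summing (8) gives $\sum_t\|\nabla f(\theta_t)\|^2<\infty$ almost surely. Iterates that remain in the ball must thus converge to $x$. ∎

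### A.2 Cycle Maps

For a cycle with control $e$ and $0<a\le\tau\le\ell$, put

$$
E(a,\tau)=\exp\int_a^\tau e\le(\tau/a)^\kappa,\qquad k(a,\tau)=\int_a^\tau E(a,a')\,da'.
$$

The solution of (7) *from rest* at $\theta_0$ is defined by

$$
\theta(\tau)=\theta_0-\int_0^\tau k(a,\tau)\nabla f(\theta(a))\,da,\qquad v(\tau)=-\int_0^\tau E(a,\tau)\nabla f(\theta(a))\,da. \tag{10}
$$

We have $0\le k(a,\tau)\le\ell^{1+\kappa}a^{-\kappa}$, and this bound is integrable in $a$. Picard iteration thus gives a unique continuous solution.

The *cycle map* is $\Phi(\theta_0)=\theta(\ell)$. Its *multiplier* $P_\Phi(h)$ is the value of $\theta(\ell)$ for the scalar loss $h\theta^2/2$ with $\theta_0=1$. We identify a block of cycles with the composition of their maps, and define its multiplier as the product of theirs. The following properties hold.

**(P1)** $\Phi$ is Lipschitz and real analytic. It fixes every critical point $x$, and $D\Phi(x)=P_\Phi(\nabla^2f(x))$.

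The Lipschitz bound follows from Gronwall's inequality. Analyticity follows from the analytic implicit function theorem in $C([0,\ell];\mathbb R^d)$, because the linearization of (10) is an invertible Volterra equation. Linearizing at the constant solution $x$ gives the derivative.

**(P2)** $\Phi(\theta)=P_\Phi(\mu)\theta+o(\|\theta\|)$ at infinity.

Compare (10) with its linear version, using Gronwall's inequality and $\|\nabla f(\theta)-\mu\theta\|\le\epsilon\|\theta\|+C_\epsilon$. Properties (P1) and (P2) pass to blocks.

**(P3)** For a fixed shape, $P_\Phi(h)=p(\ell^2h)$ with $p$ entire and $p(0)=1$. Moreover, $P_\Phi(h)\ge1$ for $h\le0$.

This follows by rescaling time in the Picard series and using $k\ge0$. In particular, only a discrete set of lengths makes $P_\Phi$ vanish somewhere on $\Sigma$.

**(P4)** $\Phi(\theta_0)$ is continuous in $(\zeta,\ell)\in L^1\times(0,\infty)$.

Rescale time to $[0,1]$, then apply dominated convergence to the kernel and use Gronwall's inequality.

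**Lemma 3.** *The piece (6) is increasing and $\rho$-admissible. Run (4) along it from $(\theta_0,m_0)$. As $\tau_0\to0$, the final value of $(\theta,-wm)$ tends to $(\theta(\ell),v(\ell))$ from (10), uniformly for bounded $(\theta_0,m_0)$.*

*Consequently, if a block maps $\theta_0$ into $U_x$, then for all small $\tau_0$ its $\tau_0$-realization is $\rho$-admissible and drives (4) to $(x,0)$.*

*Proof.* Primes denote $d/d\tau$. Comparison with the equation $w'=1+\kappa w/\tau$ gives $0<w\le\tau/(1-\kappa)$. Hence

$$
\tfrac12\le w'\le\frac1{1-\kappa},\qquad \frac{\dot u}u=2w'\in[1,\rho].
$$

For $v=-wm$, equation (4) gives $\theta'=v$ and $v'=-(1+ew)m-\nabla f+m=ev-\nabla f$, which is (7).

Its solution satisfies (10) with lower integration limit $\tau_0$ and additional terms $-\tau_0k(\tau_0,\tau)m_0$ and $-\tau_0E(\tau_0,\tau)m_0$. All these changes are $O(\tau_0^{1-\kappa})$, so Gronwall's inequality proves the convergence.

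Since $w(\ell)\ge\ell/2$, the final momentum stays bounded, and we can induct over the cycles of a block. All jumps in a realization go down to $\tau_0^2$, so it is $\rho$-admissible. After the last jump, $\frac u2\|m\|^2=O(\tau_0^2)$, and Lemma 1 applies. ∎

### A.3 The Lie Rank

On $\mathbb R^{2d}\ni z=(\theta,v)$, consider the vector fields

$$
X_1=(v,0),\qquad X_2=(0,-\nabla f(\theta)),\qquad Y=(0,v),\qquad X=X_1+X_2.
$$

System (7) is $z'=X+eY$. Direct computation gives

$$
[Y,X]=X_1-X_2,\qquad [Y,[Y,X]]=X_1+X_2. \tag{11}
$$

Let $\mathfrak g$ be the Lie algebra generated by $X_1,X_2,Y$. Let $\mathcal E=\{(x,0):\nabla f(x)=0\}$, a finite set.

**Lemma 4.** *The fields of $\mathfrak g$ span $\mathbb R^{2d}$ at every $z\notin\mathcal E$.*

*Proof.* Let $Z$ be the closed set where they do not span. For a Lie algebra of analytic fields, the dimension of the span is constant along the integral curves of each member (Nagano, 1966). Thus $Z$ is invariant under these flows, in both time directions.

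Suppose that $Z\ne\mathcal E$; note that $\mathcal E\subset Z$. Along $X-Y$, the energy $H=f(\theta)+\frac12\|v\|^2$ has derivative $-\|v\|^2$. By LaSalle's principle, a trajectory starting in $Z\setminus\mathcal E$ converges to a point of $\mathcal E$ without reaching it.

Translate that point to the origin. Use the Hessian eigenbasis $q_i$, with eigenvalues $h_i$, and write $z_i=(\theta_i,v_i)\in\mathbb R^2$. The tangent cone

$$
\mathcal C=\{\lim z^{(n)}/r_n:\ z^{(n)}\in Z,\ r_n\downarrow0\}
$$

is closed and contains a nonzero vector. It is invariant under the linearized flows of $X_1$ and $X_2$.

The linear parts of these fields are $\bigoplus_iN$ and $-\bigoplus_ih_iN^\top$, where $N=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$. Repeated brackets with their commutator produce nonzero multiples of $\bigoplus_ih_i^kN$ and $\bigoplus_ih_i^{k+1}N^\top$ for all $k\ge0$. By (B1) and the Vandermonde determinant, they generate $\mathfrak{sl}_2(\mathbb R)^d$. Hence $\mathcal C$ is invariant under $SL_2(\mathbb R)^d$.

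We claim that

$$
\text{no vector }z\in\mathcal C\text{ has }z_i\ne0\text{ for all }i. \tag{12}
$$

For such a vector there would be $W_1,\dots,W_{2d}\in\mathfrak g$ for which the vectors $DW_j(0)z$ form a basis. Since $W_j(z^{(n)})/r_n\to DW_j(0)z$, the fields would span at $z^{(n)}\in Z$ for large $n$. This proves (12).

Take $z\in\mathcal C$ with some $z_i\neq0$. The group $SL_2(\mathbb R)$ is transitive on $\mathbb R^2\setminus\{0\}$ and $\mathcal C$ is closed, so $(0,q_i)\in\mathcal C$. Thus there are $(\theta^{(n)},v^{(n)})\in Z$ with $\theta^{(n)}\to0$ and $v^{(n)}/r_n\to q_i$. The flow of $Y$ rescales velocities, so $(0,q_i)\in Z$.

Now follow $X_1$ for a small time $a>0$, and then $X_2$ for time $1/\partial_if(aq_i)$. This gives

$$
z(a):=\Big(aq_i,\ q_i-\frac{\nabla f(aq_i)}{\partial_if(aq_i)}\Big)\in Z,\qquad
\lim_{a\downarrow0}\frac{z(a)}a=\Big(q_i,\ -\sum_{j\ne i}\frac{D^3f[q_i,q_i,q_j]}{2h_i}\,q_j\Big).
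$$

By (B2), the limit contradicts (12). ∎

### A.4 Proof of Theorem 1

**Lemma 5.** *If $\theta_0$ is noncritical, the endpoints $(\theta(\ell),v(\ell))$ of (10), over all cycles, are dense in $\mathbb R^{2d}$.*

*Proof.* Use piecewise constant controls that vanish on $(0,1]$ and satisfy $|e(\tau)|\le\kappa/\tau$. The state at time $1$ is outside $\mathcal E$. Let $R_\tau$ be the interior of the set of states reachable at time $\tau\ge1$. Controlled flows are diffeomorphisms, so they map $R_\tau$ into $R_{\tau'}$ for $\tau'\ge\tau$.

*Step 1: $R_2$ is nonempty.* We use the theorem of Krener (1974). Suppose that the Lie algebra generated by some smooth fields spans the tangent space at a point. Then the set reached from that point by following the fields forward, for total time at most $1$, has nonempty interior.

Apply this on $\mathbb R^{1+2d}$ to $\partial_\tau+X\pm\frac\kappa2Y$. By (11), their Lie algebra contains $\mathfrak g$ and $\partial_\tau$, so it spans by Lemma 4. Some $R_\tau$ with $\tau\le2$ is therefore nonempty, and so is $R_2$.

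*Step 2: a weak limit.* The flow $\phi_\tau$ of $X$ preserves the finite measure $d\pi=e^{-H}dz$, and $R_n\subset\phi_{-1}R_{n+1}$. Hence the numbers

$$
g_n:=\pi(\phi_{-1}R_{n+1}\setminus R_n)=\pi(R_{n+1})-\pi(R_n)
$$

are summable. Choose a subsequence along which $ng_n\to0$ and $\mathbf 1_{R_n}\to\chi$ weak-$*$ in $L^\infty$. Then $\int\chi\,d\pi\ge\pi(R_2)>0$.

*Step 3: invariance of the limit.* Fix $a\in(0,1]$. Let $\phi^\epsilon$ be the flow of $X+\epsilon Y$, and put $G_\epsilon=\phi_{-a}\circ\phi^\epsilon_a$. Set $\epsilon_n=\kappa/(n+1)$. The control that equals $\pm\epsilon_n$ on $[n,n+a]$ and zero on the rest of $[n,n+1]$ is allowed. Therefore

$$
G_{\pm\epsilon_n}(R_n)\subset\phi_{-1}R_{n+1}.
$$

For a nonnegative $\psi\in C_c^\infty$, a change of variables now gives

$$
\sup(\psi e^H)\,g_n\ \ge\int_{G_{\pm\epsilon_n}(R_n)}\psi-\int_{R_n}\psi
=\pm\epsilon_n\int_{R_n}\operatorname{div}(\psi W_a)+O(\epsilon_n^2),
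$$

where

$$
W_a=\partial_\epsilon G_\epsilon\big|_{\epsilon=0}=\int_0^a(D\phi_\tau)^{-1}\,Y\circ\phi_\tau\,d\tau.
$$

The remainder is uniform in $n$, since $(\psi\circ G_\epsilon)\det DG_\epsilon$ is smooth and supported in a fixed compact set for $|\epsilon|\le1$.

Divide by $\epsilon_n$ and pass to the limit with both signs. We obtain $\int\chi\operatorname{div}(\psi W_a)=0$. Every test function is a difference of nonnegative ones, so $W_a\chi=0$ in the sense of distributions.

*Step 4: the limit is constant.* Locally in $C^1$, we have $W_a=aY+\frac{a^2}2[X,Y]+O(a^3)$. Thus $Y\chi=[X,Y]\chi=0$. The smooth fields that annihilate $\chi$ form a Lie algebra, which contains $\mathfrak g$ by (11).

By Lemma 4, all partial derivatives of $\chi$ vanish on the connected set $\mathbb R^{2d}\setminus\mathcal E$. Hence $\chi$ is almost everywhere a positive constant. It follows that every nonempty open set meets some $R_n$. ∎

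To prove Theorem 1, use Lemma 5 to choose a cycle that ends in the open set

$$
\{(\theta,v):\theta\in B(x,r),\ H(\theta,v)<f(x)+\Delta\}.
$$

By Lemma 3, the increasing piece (6) also ends there when $\tau_0$ is small. Extend it by its final value. Since $\mathcal L=H(\theta,-wm)$, Lemmas 1 and 2 finish the proof. ∎

### A.5 A Selection Principle

Let $\mathcal T$ be a nonempty set of local minimizers, and let $\mathcal N$ be the set of all other critical points. Consider blocks $\Psi,\Xi$ whose multipliers do not vanish on $\Sigma$ and satisfy the following conditions.

- **(S1)** $|P_\Psi|<1$ at $\mu$ and on $\Sigma(x)$ for every $x\in\mathcal T$.
- **(S2)** $|P_\Xi|>1$ on $\Sigma(x)$ for every $x\in\mathcal N$.
- **(S3)** Each $x\in\mathcal N$ has a nonempty set $I_x\subset\Sigma(x)$ such that, for both $F=\Psi$ and $F=\Xi$,
$$
\min_{I_x}|P_F|>\max\Big\{1,\ \max_{\Sigma(x)\setminus I_x}|P_F|\Big\}.
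$$

An empty maximum is read as zero.

**Lemma 6.** *Assume (S1)–(S3). Let $\Phi_1,\Phi_2,\dots$ be a sequence of cycles that is dense in the sense of (P4), with multipliers that do not vanish on $\Sigma$. Take $k$ sufficiently large, and then $n$ sufficiently large. Let $F_0,F_1,\dots$ be independent and uniform among*

$$
\Psi,\quad \Xi,\quad \Psi^n\circ\Phi_1,\ \dots,\ \Psi^n\circ\Phi_k. \tag{13}
$$

*Then, for almost every $\vartheta_0$, the sequence $\vartheta_{j+1}=F_j(\vartheta_j)$ converges almost surely to a point of $\mathcal T$.*

*Proof. Step 1: every point outside $\mathcal N$ can be brought arbitrarily close to $\mathcal T$.* By (P1), (S1) and (S2), choose $r_0<1$ such that the balls $B(x,r_0)$ around critical points are disjoint and have these properties:

- For $x\in\mathcal T$, $\Psi$ uniformly contracts the distance to $x$ on $B(x,r_0)$.
- For $x\in\mathcal N$, $\Xi$ uniformly expands the distance to $x$ on $B(x,r_0)$, and maps this ball into $B(x,1)$ without meeting the other balls.

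By (P2), choose $R$ with $\frac12|P_\Psi(\mu)|R>1+\max_{x\in\mathcal T\cup\mathcal N}\|x\|$ and

$$
\tfrac12|P_\Psi(\mu)|\,\|\theta\|\le\|\Psi(\theta)\|\le\tfrac12\big(1+|P_\Psi(\mu)|\big)\|\theta\|\qquad(\|\theta\|>R).
$$

Let $O$ be the union of the small balls around $\mathcal T$. Let $D$ be $\overline B(0,R)$ with all the small balls removed.

Iterating $\Psi$ takes any point of norm above $R$ into $D$. For $x\in\mathcal N$, iterating $\Xi$ takes any point of $B(x,r_0)\setminus\{x\}$ into $D$.

By Lemma 5 and (P4), the open sets $\Phi_i^{-1}(O)$ cover the compact set $D$. Take $k$ so large that the first $k$ of them do. Iterating $\Psi$ on $O$ converges to $\mathcal T$. This proves Step 1 for compositions of the maps (13), whatever the value of $n$.

*Step 2: choice of $n$.* For large $n$, every map in (13) satisfies the inequality in (S3). Also, for $F$ uniform among (13),

$$
\mathbb E\log\|DF(x)\|<0\quad(x\in\mathcal T),\qquad \mathbb E\log|P_F(\mu)|<0.
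$$

Both inequalities persist if a small $\epsilon>0$ is added inside the logarithm.

Near $x\in\mathcal T$, each step multiplies the distance to $x$ by at most $\|DF_j(x)\|+\epsilon$. By the strong law, the running products of these factors are almost surely bounded and tend to zero. So the sequence converges to $x$ with probability at least $1/2$ from every point of a small enough neighborhood of $x$.

Likewise, (P2) and the strong law show that $\|\vartheta_j\|\to\infty$ has probability zero.

*Step 3: failure implies convergence to a point of $\mathcal N$.* Let $p(\theta)$ be the probability of converging to a point of $\mathcal T$ from $\theta$. By Steps 1 and 2 and continuity of the maps, $p$ is bounded away from zero near every point outside $\mathcal N$.

By Lévy's zero–one law, $p(\vartheta_j)\to0$ almost surely on the failure event. All finite limit points then lie in $\mathcal N$, and by Step 2 there is at least one, say $x$.

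The maps fix $x$ and have a common Lipschitz constant $M\ge1$. If $\vartheta_j\not\to x$, the sequence would visit the annulus $a\le\|\theta-x\|\le Ma$ infinitely often for every small $a>0$. It would then have a noncritical limit point. Hence $\vartheta_j\to x$.

*Step 4: convergence to $\mathcal N$ is exceptional.* Fix $x\in\mathcal N$ and any sequence of maps from (13). Split vectors as $y=y_++y_-$, where $y_+$ lies in the span of the eigenvectors for $I_x$ and $y_-$ is orthogonal to it.

By (S3) and continuity of the derivatives, there is a closed ball around $x$ with the following property. If two of its points have a difference with $\|y_-\|\le\|y_+\|$, then so do their images under any map in (13), and $\|y_+\|$ grows by at least a fixed factor above one. Two distinct such points cannot both remain in the ball forever.

Thus, for each $j$, the closed set of states that remain in the ball from step $j$ on meets each translate of the $y_+$-space at most once. By Fubini's theorem, it is null.

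The map $F_{j-1}\circ\dots\circ F_0$ is analytic and has nonzero Jacobian at $x$. It is therefore a local diffeomorphism almost everywhere, and preimages of null sets are null. Taking the union over $j$ and $x$, and applying Fubini's theorem to the random sequence, proves the lemma. ∎

### A.6 Proof of Theorem 2

For $\zeta\equiv1$, substituting a power series in (10) gives $P_\Phi(h)=J(\ell\sqrt h)$.

**Lemma 7.** *If $C$ is standard Cauchy, then $\mathbb E\log|J(yC)|=\Lambda(y)$ for $y>0$. The function $\Lambda$ has exactly one positive zero $y_\kappa$. It is negative on $(0,y_\kappa)$ and strictly increasing on $[y_\kappa,\infty)$.*

*Proof.* Up to a constant, $J(z)$ is $z^{(1+\kappa)/2}$ times the Bessel function of order $-(1+\kappa)/2>-1$. It therefore has only real zeros and is of exponential type. Moreover, as $y\to+\infty$,

$$
J(y)=O(y^{\kappa/2}),\qquad J(\mathrm iy)\sim c_\kappa y^{\kappa/2}e^y,\qquad c_\kappa>0 \tag{14}
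$$

(Watson, 1944, Chapters VII and XV).

We use the following Poisson representation (Koosis, 1988, Section III.G). Let $G$ be entire of exponential type, with no zeros in the open upper half-plane, and suppose that $\int\log^+|G(a)|(1+a^2)^{-1}da<\infty$. Then, for $y>0$,

$$
\log|G(\mathrm iy)|=y\limsup_{b\to\infty}\frac{\log|G(\mathrm ib)|}b+\frac1\pi\int_{\mathbb R}\frac{y\log|G(a)|}{a^2+y^2}\,da,
$$

and the integral converges absolutely. For $G=J$ the limit superior is $1$, which proves the first assertion.

The function $I(y)=J(\mathrm iy)>0$ satisfies $I''-\frac\kappa yI'-I=0$. Thus $q=I'/I$ satisfies

$$
q'=1-q^2+\frac\kappa yq,\qquad q(0)=0.
$$

Whenever $q=1$, we have $q'>0$. So $\Lambda'=q-1$ starts negative and has at most one zero, where it becomes positive. Finally, $\Lambda(0)=0$, and $\Lambda(y)\to\infty$ by (14). The remaining assertions follow. ∎

Let $\mathcal T$ be the set of local minimizers with sharpness below $\bar h$. Take $n_1$ so large that $\bar h/n_1^2$ is smaller than every positive element of $\Sigma$. By the strong law, almost surely as $n_2\to\infty$, for positive $h\in\Sigma$,

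$$
\frac{\log|P_\Psi(h)|}{n_2}\to\Lambda\Big(y_\kappa\sqrt{h/\bar h}\Big),\qquad
\frac{\log|P_\Xi(h)|}{n_2}\to\Lambda\Big(n_1y_\kappa\sqrt{h/\bar h}\Big)>0. \tag{15}
$$

For negative $h$, each factor is $I(\ell\sqrt{|h|})>1$ and is strictly increasing in $|h|$. Both limits are then $+\infty$, by (14) and $\mathbb E|C|=\infty$.

By Lemma 7, (S1) and (S2) hold for all large $n_2$. So does (S3), with the following choice of $I_x$:

- If $x\in\mathcal N$ is a local minimizer, take its largest eigenvalue, which exceeds $\bar h$.
- Otherwise, take its most negative eigenvalue.

By (P3), almost surely none of the drawn multipliers vanishes on $\Sigma$. An infinite sequence of the cycles $\Phi_i$ is almost surely dense. Lemma 6 therefore applies with $k=n_3$ and $n=n_4$.

Choose $n_2,n_3,n_4$ in turn so that its conclusion holds with probability at least $1-\delta/4$ over the blocks. For large $n_5$, the concatenation maps $\theta_0\sim\nu$ into $\bigcup_{x\in\mathcal T}U_x$ with probability at least $1-\delta/2$.

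Lemma 3 and Fatou's lemma show that, for large $n_6$, the solution of (4) converges to $(x,0)$ for some $x\in\mathcal T$ with probability at least $1-3\delta/4$. Lemma 2 and Fatou's lemma transfer this to SGDM as $\beta\to1$. ∎

### A.7 Proof of Theorem 3

Let $\mathcal T=\{x\}$, $\Sigma_0=\Sigma(x)\cup\{\mu\}$, and $\Sigma_1=\Sigma\setminus\Sigma_0$. By (B1), $\Sigma_1$ contains the spectra of all other critical points.

For each $h\in\Sigma_0$, we first construct a cycle whose multiplier vanishes at $h$ and nowhere on $\Sigma_1$. Take $\ell=\pi/(2\sqrt h)$. With $e=0$, the multiplier at $h'$ is $\cos(\ell\sqrt{h'})$. Let $\Sigma'$ be its zero set in $\Sigma_1\cup\{h\}$. This set contains $h$ and consists of positive numbers.

For $h'=\omega^2\in\Sigma'$, variation of constants shows that the derivative of the multiplier at $e=0$, in a bounded direction $e$, is

$$
-\int_0^\ell e(\tau)\sin(\omega(\ell-\tau))\sin(\omega\tau)\,d\tau
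=-\frac{\sin(\omega\ell)}2\int_0^\ell e(\tau)\sin(2\omega\tau)\,d\tau.
$$

Here $\sin(\omega\ell)=\pm1$, and the functions $\sin(2\omega\tau)$ are linearly independent. Apply the inverse function theorem on their span. It shows that small controls, which are admissible, produce any sufficiently small prescribed values on $\Sigma'$. Prescribe zero at $h$ and nonzero values elsewhere. The values on $\Sigma_1\setminus\Sigma'$ remain nonzero by continuity.

Concatenate these cycles over $h\in\Sigma_0$. The resulting multiplier vanishes on $\Sigma_0$ and nowhere on $\Sigma_1$. The construction in (15), with any $\bar h>0$, supplies a block whose multiplier exceeds one in modulus on all of $\Sigma$. Append enough copies of it to make the total multiplier exceed one in modulus on $\Sigma_1$.

By (P3), a small perturbation of the lengths now gives a block $\Psi$ with

$$
0<|P_\Psi|<1\ \text{ on }\Sigma_0,\qquad |P_\Psi|>1\ \text{ on }\Sigma_1.
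$$

Conditions (S1)–(S3) hold with $\Xi=\Psi$ and $I_{x'}=\Sigma(x')$ for $x'\in\mathcal N$. By Lemma 6 and Fubini's theorem, some deterministic sequence of blocks sends $\nu$-almost every initial point to $x$. A finite initial part of it maps a set of $\nu$-measure at least $1-\delta/2$ into $U_x$. Lemmas 3 and 2 finish the proof as in Appendix A.6. ∎

### A.8 Proof of Proposition 1

Polynomials of degree at most $7$ can interpolate arbitrary derivatives up to order three at two distinct points. To prescribe them at one point and annihilate them at the other, multiply a cubic by the fourth power of an affine function that vanishes at the second point but not the first. Multiplication by $e^{-\|\theta\|^2}$ preserves this property.

Hence the map from $(\theta,Q)$ to the third-order jet of the perturbed loss at $\theta$ is a submersion. So is the map from $(\theta,\theta',Q)$, with $\theta\ne\theta'$, to the pair of jets.

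The jets that are critical and violate (B1) or (B2) at one point form a semialgebraic set of codimension at least $d+1$. The pairs of critical jets whose Hessians share an eigenvalue form a semialgebraic set of codimension at least $2d+1$. In both cases, the preimage is a countable union of manifolds of dimension smaller than that of the space of polynomials $Q$. Its projection to that space has measure zero. ∎
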